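\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Balanced Cascaded CDC Schemes with $N=Q=K$:\\ Lower Loads for $r=s\ge K/2$ and Exact Optimality via Symmetric Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded coded distributed computing (CDC), $K$ nodes evaluate $Q$ functions of $N$ files, with every file stored at $r$ nodes and every function assigned to $s$ nodes. We consider balanced schemes, in which all nodes carry equal shares of both, with $N=Q=K$ and $r=s=K-m\ge K/2$. For $r\ge 2K/3$, Cheng, Luo, Cao, Ezerman, and Ling achieved the communication load $m/K$. We prove that every balanced scheme with these parameters has load at least $\frac{m}{K}-\frac{(m-1)^2}{K(K-1)}$. Using symmetric configurations, we attain this bound exactly when $K\ge 4m^2$, and also when $K\ge(1+\varepsilon)m^2$ and $K$ is large in terms of $\varepsilon>0$. For every $r\ge K/2$ we achieve $\frac mK-\frac{m(m-1)}{2K(K-1)}$, and we show that the optimal load is $\mu-\mu^2+O(\mu^3+\mu/K)$, where $\mu=m/K$. The order of this error term is sharp when $K/m$ is bounded away from the integers. If $K/m$ is an integer that is at least $3$, then we come within a factor $1+2/r$ of the least load of balanced schemes with any numbers of files and functions. Our schemes split each intermediate value into $K-1$ pieces.
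\end{abstract}

\section{Introduction}
The {\tt MapReduce} framework of Dean and Ghemawat \cite{dean} spreads a large computation over many nodes, which must then exchange their partial results. This exchange is often the slowest part of the job. Li, Maddah-Ali, Yu, and Avestimehr showed in \cite{li} that it can be shortened by storing each file at several nodes and multicasting coded messages. Their approach is called \emph{coded distributed computing} (CDC).

\subsection{Coded Distributed Computing Scheme}
A $(K,N,Q,r,s)$ CDC scheme uses $K$ nodes to evaluate $Q$ output functions of $N$ files. In the {\tt Map} phase, each file is processed by $r$ nodes and yields one intermediate value (IV) per function. Each function is assigned to $s$ nodes. These nodes obtain their missing IVs in the {\tt Shuffle} phase and evaluate the function in the {\tt Reduce} phase. The scheme is \emph{cascaded} if $s>1$. One wants a small \emph{communication load} $L$, which is the normalized number of transmitted bits, together with small $N$ and $Q$.

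\subsection{Known Results on Cascaded Coded Distributed Computing Schemes}
The scheme in \cite{li} needs $N=\binom Kr$ and $Q=\binom Ks$. Its load $L_{\rm Li}$ is optimal when all $s$-sets of nodes receive equally many functions. Other assignments can do better. Woolsey, Chen, and Ji showed this for $r=s=2$ in \cite{woolsey}. Zhang, Wu, Cheng, and Wu showed it in \cite{zhang} for further parameters, all with $s\mid K$ and $r\equiv1\pmod s$. Wang and Wu \cite{wangwu} designed shuffles for assignments that are fixed in advance.

Combinatorial designs bring $N$ and $Q$ down to $K$ or fewer. Jiang, Wang, and Zhou \cite{jiang} used symmetric designs. Cheng, Wu, Li, and Wu \cite{chengwu} used $t$-designs and group divisible designs, and Cheng, Luo, Cao, Ezerman, and Ling \cite{sharper} used almost difference sets. The work closest to ours is \cite{source}, by the same five authors. Using a cyclic $1$-design, it achieves $L=(K-r)/K$ with $N=Q=K$ for all $r=s\ge 2K/3$. We know of no smaller load for $N=Q=K$ in this range. The scheme is shown there to be asymptotically optimal, in the sense that $L/L_{\rm Li}\to1$, along certain families with $K-r=O(\sqrt K)$. That comparison does not identify the least load that $K$ files and $K$ functions permit. Table~\ref{tab:known} collects the relevant loads.

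\begin{table}[ht]
\caption{Known and new cascaded CDC schemes with $r=s=K-m$}
\label{tab:known}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|l|c|l}
\toprule
Ref. & Conditions & $N=Q$ & Communication load\\
\midrule
\cite{li} & none & $\binom Kr$ & $L_{\rm Li}$ in \eqref{eq:li}\\
\cite{jiang} & $(K,r,\lambda)$ symmetric design, $\lambda\ge2$ & $K$ & $\frac{r}{r-1}\cdot\frac mK$\\
\cite{chengwu} & $t$-design with $N$ points and $K$ blocks, $t\ge2$ & $N$ & $\frac{N-1}{2N}$\\
\cite{sharper} & almost difference set with $\lambda\ge1$ & $K$ & $\frac{K-1}{2K}$\\
\cite{source} & $K\ge3m$ & $K$ & $\frac mK=\frac{rm+m(m-1)}{K(K-1)}$\\
\midrule
New & $K\ge 2m$ & $K$ & $\frac{rm+m(m-1)/2}{K(K-1)}$\\
New & configuration $K_m$ with $K\ge m^2-m+2$ & $K$ & $\frac{rm+m-1}{K(K-1)}$\\
New & $m\mid K$ and $K\ge 3m$ & $K$ & at most $\frac{rm+2m}{K(K-1)}$\\
New & $K\ge 2m$ & $K$ & at most $\frac{rm+12m+6m^3/K}{K(K-1)}$\\
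\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
We keep the setting of \cite{source}. Thus $N=Q=K$ and $r=s=K-m$, and the schemes are \emph{balanced}, meaning that both the files and the functions are assigned by $1$-designs. We assume only $r\ge K/2$. Write the load as
\[
L=\frac{rm+h}{K(K-1)}
\]
and call $h$ the \emph{overhead}. The cut-set bound says that $h\ge0$, while the scheme of \cite{source} has $h=m(m-1)$.
\begin{itemize}
\item We determine the \emph{exact optimum} when $K\ge4m^2$, and when $K\ge(1+\varepsilon)m^2$ with $K$ large. It is $h=m-1$. The converse covers all pairs of $1$-designs and all shuffles, linear or not.
\item For every $r\ge K/2$ we achieve $h=m(m-1)/2$. This widens the range of \cite{source}, strictly lowers its load for every $m\ge2$, and is best possible on its design.
\item For every $r\ge K/2$ we achieve $h=O(m+m^3/K)$. For $m\ge2$, this order is optimal whenever $K/m$ is bounded away from the integers.
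\item If $K/m\ge3$ is an integer, then we achieve $h\le2m$. For fixed $K/m$ and large $K$, the resulting load is below $L_{\rm Li}$. At $r=2K/3$, for instance, the optimal load tends to $2/9$, whereas $L_{\rm Li}$ tends to $1/4$ and \cite{source} gives $1/3$.
\end{itemize}

Our schemes first compress the IVs into sums and then deliver \emph{all} of the sums to \emph{all} of the nodes with one code. Several ingredients are borrowed. Aligning messages before applying a generic code is the idea behind local colouring in index coding \cite{local}. The delivery step is cooperative data exchange \cite{elrouayheb,courtade}. Pairing the IV of function $x$ and file $y$ with that of function $y$ and file $x$ comes from \cite{chengwu}, and groups of nodes with identical functions appear in \cite{zhang}. The converses start from the acyclic bound of index coding \cite{baryossef} and a partition argument as in \cite{csiszar}. What we add is the choice of designs and sums, and the bounds that hold for all $1$-designs.

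Section~\ref{sec:prelim} describes the model and the designs. Section~\ref{sec:main} states the main theorem and gives an example. Section~\ref{sec:compare} compares the loads with earlier ones, and Section~\ref{sec:end} concludes. Theorem~\ref{thm:main} is proved in Appendices A and B, and Lemma~\ref{lem:config} in Appendix C.

\section{Preliminaries}\label{sec:prelim}
We write $[a,b]=\{a,\ldots,b\}$, $[b]=[1,b]$, and $(z)_+=\max\{z,0\}$. The distance from a real number $z$ to the nearest integer is $\|z\|$. An \emph{interval} of $\Z_n$ is a set of cyclically consecutive residues.

\subsection{Cascaded Coded Distributed Computing System}
We use the model of \cite{li}. The output function with index $x$ is evaluated from the IVs $v_{x,y}\in\F_{2^T}$, where $y$ runs over the files and $v_{x,y}$ is computed from file $y$. The IVs may take arbitrary values, independently of each other.
\begin{itemize}
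\item {\tt Map} {\bf Phase}. Let $\M_k$ be the set of files that node $k$ does \emph{not} store. The node computes $v_{x,y}$ for all $x$ and all $y\notin\M_k$.
\item {\tt Shuffle} {\bf Phase}. Node $k$ multicasts, without error, a message of $\ell_k$ bits. The message is an arbitrary function of the IVs that the node has computed.
\item {\tt Reduce} {\bf Phase}. Let $\G_k$ be the set of functions that are \emph{not} assigned to node $k$. The node \emph{requests} $v_{x,y}$ if $x\notin\G_k$ and $y\in\M_k$. It must recover all requested IVs from the messages and its own IVs.
\end{itemize}
The communication load is $L=\sum_k\ell_k/(QNT)$.

\begin{defn}
A scheme with $r=s$ is \emph{balanced} if each file is stored at exactly $r$ nodes, each function is assigned to exactly $r$ nodes, and each node has $rN/K$ files and $rQ/K$ functions. For $m=K-r$, let $L^*$ be the infimum of the loads of all balanced schemes with $N=Q=K$, over all $T$. The \emph{optimal overhead} $h^*=h^*(K,m)$ is defined by
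\[
L^*=\frac{rm+h^*}{K(K-1)}.
\]
\end{defn}

Some balance condition is needed, since giving all files and functions to the same $r$ nodes would result in $L=0$.

\subsection{Structures from Combinatorial Designs}
\begin{defn}
A \emph{$1$-$(K,m,m)$ design} consists of $K$ points and $K$ blocks, possibly repeated, such that each block has $m$ points and each point is in $m$ blocks. It is a \emph{symmetric configuration} $K_m$ if any two blocks share at most one point. The blocks are then called \emph{lines}.
\end{defn}

A scheme with $N=Q=K$ is balanced exactly when $(\M_k)_k$ and $(\G_k)_k$ are $1$-$(K,m,m)$ designs. The two designs may differ. Up to the names of the nodes, \cite{source} uses the \emph{cyclic design} $\M_k=\G_k=k+[0,m-1]$ on $\Z_K$.

The \emph{deficiency} of a configuration $K_m$ is $d=K-1-m(m-1)$. Each point shares no line with exactly $d$ other points, and each line is disjoint from exactly $d$ lines. Many constructions are surveyed in \cite{davydov}. We use the following one.

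\begin{lem}\label{lem:config}
If $q>m$ is a prime power and $mq\le K\le q^2$, then a configuration $K_m$ of positive deficiency exists. Such a $q$ exists if $K\ge4m^2$. For each $\varepsilon>0$ there is a $K_0(\varepsilon)$ such that it also exists if $K\ge\max\{(1+\varepsilon)m^2,K_0(\varepsilon)\}$.
\end{lem}

\section{Main Result}\label{sec:main}
\begin{thm}\label{thm:main}
Let $m\ge1$ and $K\ge2m$ be integers. For balanced CDC schemes with $N=Q=K$ and $r=s=K-m$, the following statements hold.
\begin{enumerate}[(a)]
\item We have $m-1\le h^*\le\binom m2$. The least overhead on the cyclic design is exactly $\binom m2$.
\item If a configuration $K_m$ of positive deficiency exists, then $h^*=m-1$, that is,
\[
L^*=\frac{K-r}{K}-\frac{(K-r-1)^2}{K(K-1)}.
\]
In particular, this holds if $K\ge4m^2$ or if $K\ge\max\{(1+\varepsilon)m^2,K_0(\varepsilon)\}$.
\item If $m\mid K$ and $K\ge3m$, then $h^*\le2m$.
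\item We have
\[
\frac{\|K/m\|}{512}\cdot\frac{m^3}{K}\le h^*\le 12m+\frac{6m^3}{K}.
\]
\end{enumerate}
All upper bounds are achieved by linear schemes, for any $T=(K-1)\tau$ with $\tau$ an integer and $2^\tau>K$.
\end{thm}

The constructions are in Appendix A and the lower bounds in Appendix B. We illustrate the scheme with the parameters of the example in \cite{source}.

\begin{example}
Let $K=N=Q=6$ and $r=s=4$, with $\M_k=\G_k=\{k,k+1\}$ for $k\in\Z_6$. These sets form a configuration $6_2$ of deficiency $3$. Consider the $24$ packets
\[
v_{y+2,y},\qquad v_{y+3,y},\qquad v_{y+4,y},\qquad v_{y,y+1}+v_{y+1,y}\qquad(y\in\Z_6).
\]
Node $0$ requests the eight IVs $v_{x,y}$ with $x\in[2,5]$ and $y\in\{0,1\}$. It can compute all packets except the nine in Table~\ref{tab:ex}, and only one of those is of no use to it. The other nodes are in the same position by symmetry.

\begin{table}[ht]
\caption{The packets that node $0$ cannot compute}
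\label{tab:ex}
\centering
\begin{tabular}{l|l}
\toprule
Packets & Requested IVs that they provide\\
\midrule
$v_{2,0},\ v_{3,0},\ v_{4,0},\ v_{3,1},\ v_{4,1},\ v_{5,1}$ & these six IVs\\
$v_{5,0}+v_{0,5}$ & $v_{5,0}$\\
$v_{1,2}+v_{2,1}$ & $v_{2,1}$\\
$v_{0,1}+v_{1,0}$ & none\\
\bottomrule
\end{tabular}
\end{table}

Cut each packet into five pieces, and let each node multicast nine linear combinations of the pieces that it can compute. Every node then receives $45$ equations in $45$ unknown pieces. By Appendix A, the coefficients can be chosen to make all six systems nonsingular. The load is $\frac{6\cdot9}{5\cdot36}=\frac3{10}$, compared with $\frac13$ in \cite{source}. By Theorem~\ref{thm:main}, no balanced scheme with these parameters does better.
\end{example}

\section{Comparative Performance}\label{sec:compare}
Part (a) of Theorem~\ref{thm:main} gives the load
\[
\frac mK-\frac{m(m-1)}{2K(K-1)}=\frac12-\frac{r(r-1)}{2K(K-1)}.
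\]
The first expression is below the loads of \cite{source} and \cite{jiang} for all $m\ge2$. The second is below $\frac{K-1}{2K}$ for all $K\ge5$, since then $r(r-1)\ge2r\ge K$. This covers the schemes of \cite{chengwu,sharper} in Table~\ref{tab:known} that have $N=K$ and $r\ge K/2$. Table~\ref{tab:num} gives some values.

\begin{table}[ht]
\caption{Loads of balanced schemes with $N=Q=K$ and $r=s$, to four decimals}
\label{tab:num}
\centering
\begin{tabular}{c|c|c|c|c}
\toprule
$(K,r)$ & Load in \cite{source} & New load & Part of Theorem~\ref{thm:main} & Lower bound from (a)\\
\midrule
$(6,4)$ & 0.3333 & 0.3000 & (b) & 0.3000\\
$(13,9)$ & 0.3077 & 0.2692 & (a) & 0.2500\\
$(20,16)$ & 0.2000 & 0.1763 & (b) & 0.1763\\
$(30,20)$ & 0.3333 & 0.2529 & (c) & 0.2402\\
$(300,200)$ & 0.3333 & 0.2252 & (c) & 0.2241\\
\bottomrule
\end{tabular}
\end{table}

Put $\mu=m/K$, which is the load of \cite{source}. Parts (a) and (d) give, uniformly for $r\ge K/2$,
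\[
L^*=\mu-\mu^2+O(\mu^3+\mu/K).
\]
They also show that the error term has exactly this order when $\|K/m\|$ is bounded below by a positive constant. The asymptotically optimal families of \cite{source} have $r=p^w$ and $m=\sum_ip^{v_i}$, with fixed distinct $v_i\le w/2$ and $p\to\infty$. If all $v_i<w/2$, then (b) gives the exact optimum for large $p$. Otherwise $m^2/K\to1$, and (d) lowers the overhead from $m(m-1)$ to the optimal order $m$.

Next we compare with \cite{li}, whose load for $r=s\ge2$ is
\begin{equation}\label{eq:li}
L_{\rm Li}=\sum_{j=1}^{m}\frac{\binom{m}{m-j}\binom rj}{\binom Km}\cdot\frac{j}{r+j-1}=\mathbb E\,\frac{J}{r+J-1}.
\end{equation}
Here $J$ is the number of elements of $[r]$ in a uniformly random $m$-subset of $[K]$. We have $\mathbb EJ=rm/K$ and $\mathbb E[J(m-J)]=\frac{rm^2(m-1)}{K(K-1)}$. Moreover,
\[
\frac{J}{r+J-1}=\frac{J}{K-1}+\frac{J(m-J)}{(K-1)(r+J-1)}\ge\frac{J}{K-1}+\frac{J(m-J)}{(K-1)^2}.
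\]
The overhead of $L_{\rm Li}$ is therefore at least $rm^2(m-1)/(K-1)^2$. Under the conditions of (c), our load is strictly below $L_{\rm Li}$ as soon as $rm(m-1)>2(K-1)^2$. This holds, for example, for all $K=3m\ge30$. For a fixed integer $\gamma=K/m\ge3$ and $K\to\infty$, the ratio $J/K$ concentrates at its mean, and we get
\[
L^*\to\frac{\gamma-1}{\gamma^2},\qquad L_{\rm Li}\to\frac1{\gamma+1},
\]
while the load of \cite{source} is $1/\gamma$. For other parameters, the larger $N$ and $Q$ of \cite{li} can still give a smaller load. At $(K,r)=(6,4)$ we have $L_{\rm Li}=22/75<3/10$.

\begin{remark}
The possible gain from more files and functions is limited. In a balanced scheme with any $N$ and $Q$, each node must receive at least $\frac{rm}{K^2}QNT$ bits from the others. Summing over the nodes gives the cut-set bound $L\ge\frac{rm}{K(K-1)}$. Our loads in (b) and (c) exceed this bound by factors of at most $1+1/r$ and $1+2/r$, respectively.
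\end{remark}

\begin{remark}
The scheme of \cite{source} does not split the IVs, and its nodes solve systems of $m$ equations. We split each IV into $K-1$ pieces over a field with more than $K$ elements, and each node solves one much larger linear system. Thus $K,N,Q,r,s$ are unchanged, but encoding and decoding cost more.
\end{remark}

\section{Concluding Remarks}\label{sec:end}
We have studied balanced cascaded CDC schemes with $N=Q=K$ and $r=s=K-m\ge K/2$. Their optimal load is now known exactly whenever a configuration $K_m$ of positive deficiency exists. The optimal overhead is known up to a constant factor when $m^2=O(K)$, when $K/m\ge3$ is an integer, and when $K/m$ is bounded away from the integers.

We have not determined $h^*$ exactly in general. Its order is also left open when $m$ is much larger than $\sqrt K$ and $\|K/m\|$ is small, outside the case covered by (c). We made no attempt to optimize the constants in (d).

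\section*{Appendix A}
\centerline{Proof of Theorem~\ref{thm:main}: Constructions}
\medskip

A \emph{packet} is a fixed linear combination of IVs. For each packet we specify a set of nodes that \emph{lack} it, in such a way that every other node can compute it in the {\tt Map} phase. Given a list of packets and a set $P$ of nodes, let $u(P)$ be the number of packets lacked by every node of $P$. Throughout this appendix, $p=|P|$. For an integer $u$, we say that the list has \emph{weight at most $u$} if
\begin{equation}\label{eq:weight}
u(P)\le u\cdot\frac{K-p}{K-1}\qquad\text{for every nonempty }P.
\end{equation}
Bounds on the weight add up when lists are joined. The next lemma is the equal-rate case of the cut condition for cooperative data exchange \cite{courtade}. We include a proof.

\begin{lem}\label{lem:exchange}
Suppose that a list of packets has weight at most $u$, and that each node can recover its requested IVs from the packets and its own IVs. Then the load $\frac{u}{K(K-1)}$ is achievable for any $T=(K-1)\tau$ with $2^\tau>K$.
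\end{lem}

\begin{proof}
Cut each packet into $K-1$ pieces in $\F_{2^\tau}$. Each node sends $u$ linear combinations of the pieces that it does not lack. This takes $Ku\tau$ bits, which gives the stated load. For now, treat all coefficients as distinct indeterminates.

Fix a node $k$ and a nonempty set $E$ of pieces that it lacks. Let $P$ be the set of nodes that lack every piece in $E$, so that $k\in P$. By \eqref{eq:weight},
\[
|E|\le(K-1)u(P)\le(K-p)u.
\]
Each of the $(K-p)u$ combinations sent from outside $P$ involves a piece in $E$. By Hall's theorem, the pieces lacked by $k$ can be matched to distinct combinations that involve them. The determinant of the corresponding square coefficient matrix is thus a nonzero polynomial, of degree at most one in each indeterminate.

The product of these determinants over all $k$ is nonzero and has degree at most $K<2^\tau$ in each indeterminate. Hence it is nonzero at some point over $\F_{2^\tau}$. With these coefficients, every node recovers every packet.
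\end{proof}

It follows that a list of weight at most $rm+h$ that determines the requested IVs yields overhead $h$.

\begin{lem}\label{lem:interval}
Let $I\subset\Z_n$ be an interval of size $z\in[n-1]$ and let $P\subseteq\Z_n$ be nonempty. Then
\[
\Bigl|\bigcap_{k\in P}(k+I)\Bigr|\le(z+1-p)_+\le z\cdot\frac{n-p}{n-1}.
\]
In particular, let $n=K$ and index the nodes by $\Z_K$. A list with one packet for each $x\in\Z_K$, lacked by the nodes in $x+I$, has weight at most $z$.
\end{lem}

\begin{proof}
The complement of the intersection is $P+I'$, where $I'$ is an interval of size $n-z$. Adding $\{0,1\}$ to a nonempty proper subset of $\Z_n$ enlarges it, so $|P+I'|\ge\min\{n,p+n-z-1\}$. This proves the first inequality. The second follows from $z\le n-1$. Finally, packet $x$ is lacked by all of $P$ exactly when $x\in\bigcap_{k\in P}(k-I)$.
\end{proof}

\subsection*{The construction for (a)}
Take the cyclic design and the following packets, for all $y\in\Z_K$.
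\begin{itemize}
\item For $j\in[1,m-1]$, the packet $v_{y+j,y}+v_{y,y+j}$. It is lacked by the $m+j\le K-1$ nodes in $y+[1-m,j]$.
\item For $j\in[m,K-m]$, the packet $v_{y+j,y}$. It is lacked by the $m$ nodes in $y+[1-m,0]$.
\end{itemize}
Suppose that node $k$ requests $v_{x,y}$. Then $x\ne y$, so either $v_{x,y}$ or $v_{x,y}+v_{y,x}$ is a packet. The node knows $v_{y,x}$, because $x\notin\G_k=\M_k$, and so it obtains $v_{x,y}$. Applying Lemma~\ref{lem:interval} for each $j$, we bound the weight by
\[
\sum_{j=1}^{m-1}(m+j)+m(K-2m+1)=rm+\binom m2.
\]

\subsection*{The construction for (b)}
Index the files and the functions by the points of a configuration $K_m$ of deficiency $d\ge1$, and let $\M_k=\G_k$ be its $k$th line. We use two kinds of packets.
\begin{itemize}
\item For each ordered pair $(x,y)$ of points that share no line, the packet $v_{x,y}$. It is lacked by the nodes $k$ with $y\in\M_k$.
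\item For each line $B=\{y_i:i\in\Z_m\}$ and each $j\in[m-1]$, the packet $\sum_{i\in\Z_m}v_{y_{i+j},y_i}$. It is lacked by the nodes whose lines meet $B$.
\end{itemize}
Suppose that node $k$ requests $v_{x,y}$ and that this IV is not a packet of the first kind. Then $x$ and $y$ are distinct points of a line $B$. Since $x\notin\M_k$, we have $B\ne\M_k$, and hence $B\cap\M_k=\{y\}$. One of the packets of $B$ contains $v_{x,y}$, and node $k$ knows all of its other terms.

A line meets $K-d$ lines, counting itself. Each node therefore lacks
\[
u=md+(m-1)(K-d)=(m-1)(K-1)+(d+m-1)=rm+m-1
\]
packets. It remains to check \eqref{eq:weight} for $p\ge2$.

Disjointness of lines defines a $d$-regular graph with $d\ge1$, in which $p$ vertices have at least $p$ neighbours. Hence at most $K-p$ lines meet all lines of $P$, and the packets of the second kind contribute at most $(m-1)(K-p)$ to $u(P)$.

The lines of $P$ have at most one common point, and none if $p>m$. The packets of the first kind thus contribute nothing if $p>m$, and at most $d$ if $p\le m$. Since $K-m-d=(m-1)^2$, we have
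\[
(K-m)(d+m-1)-(K-1)d=(m-1)^3\ge0.
\]
In both cases their contribution is at most $(d+m-1)\frac{K-p}{K-1}$. Adding the two contributions gives \eqref{eq:weight}, so the overhead $m-1$ is achievable. The last sentence of (b) follows from Lemma~\ref{lem:config}.

\subsection*{The construction for (c)}
By (a), we may assume $m\ge2$. Let $\gamma=K/m\ge3$. Index the nodes, files, and functions by $\Z_\gamma\times[m]$, and call $V_c=\{c\}\times[m]$ a \emph{class}. Put
\[
\G_{(c,i)}=V_c,\qquad \M_{(c,i)}=\bigl(V_c\setminus\{(c,i)\}\bigr)\cup\{(c+1,i)\}.
\]
File $(c,i)$ is missing at $m-1$ nodes of $V_c$ and at node $(c-1,i)$, so the scheme is balanced. The packets are the following.
\begin{itemize}
\item For $x$ and $y$ in different classes, the packet $v_{x,y}$. It is lacked by the nodes $k$ with $y\in\M_k$. There are $r$ such packets for each $y$.
\item For each $c$ and each $x\in V_c$, the sum $\sum_{y\in V_c}v_{x,y}$. It is lacked by the nodes in $V_{c-1}\cup V_c$.
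\end{itemize}
A node that is assigned a function in $V_c$ lies outside $V_c$ and misses at most one file of $V_c$. The packets therefore provide all requested IVs. Each node lacks $u=rm+2m$ packets. Note that $2K\le u\le2mr\le r(K-1)$. We check \eqref{eq:weight} for $p\ge2$.

\textbf{Case 1:} $P$ lies in one class. Its nodes have $m-p$ missing files in common, so
\[
u(P)=u-pr\le u-(p-1)\frac{u}{K-1}=u\cdot\frac{K-p}{K-1}.
\]

\textbf{Case 2:} $P$ meets two classes $V_c$ and $V_{c'}$. As $\gamma\ge3$, the sets $\{c,c+1\}$ and $\{c',c'+1\}$ share at most one element. So the nodes of $P$ have at most one missing file and at most $m$ lacked sums in common. If $p\le m$, then $u(P)\le r+m=K\le\frac23u$, and $\frac{K-p}{K-1}\ge\frac23$. If $m<p\le2m$, then there is no common missing file, so $u(P)\le m\le\frac13u$, and $\frac{K-p}{K-1}\ge\frac13$. If $p>2m$, then $u(P)=0$.

Thus the overhead $2m$ is achievable.

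\subsection*{The construction for (d)}
If $m\le25$, then $\binom m2\le12m$. If $K<12m$, then $\binom m2\le6m^3/K$. By (a), we may therefore assume that $m>25$ and $K\ge12m$. We adapt the previous construction by using classes of size slightly less than $m$. Put
\[
\Delta=\Bigl\lfloor m-\frac{m^2}{4r}\Bigr\rfloor,\qquad \gamma=\Bigl\lceil\frac K\Delta\Bigr\rceil,\qquad n=\Bigl\lfloor\frac K\gamma\Bigr\rfloor,\qquad e=m-n+1.
\]
We have $K/\gamma>K\Delta/(K+\Delta)\ge\Delta-m^2/K$ and $r\ge 11K/12$. Hence
\begin{equation}\label{eq:e}
e\le3+\frac{m^2}{K}+\frac{m^2}{4r}\le3+\frac{3m^2}{2K}\le 3+\frac m8\le\frac m3.
\end{equation}
Index the nodes, files, and functions by $\Z_K$. Partition $\Z_K$ into $\gamma$ intervals, again called classes, each of size $n$ or $\lceil K/\gamma\rceil$. Each class has at most $\Delta\le m-1$ elements. Let $V(k)$ be the class of $k$.

\emph{The functions.} We claim that there is a $1$-$(K,m,m)$ design with $\G_k\supseteq V(k)$ for all $k$. Join node $k$ to function $x$ when $x\notin V(k)$. We need an $r$-regular spanning subgraph of this bipartite graph. By the max-flow min-cut theorem, one exists if any $K-a$ nodes and any $K-b$ functions span at least $r(K-a-b)$ edges. By symmetry, assume that $a\ge b$. The number of edges spanned is at least $(K-a)(K-b-\Delta)$, and
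\[
(K-a)(K-b-\Delta)-r(K-a-b)=(m-\Delta)(K-a)-b(m-a).
\]
This is nonnegative if $a\ge m$. If $a<m$, it is nonnegative because $b(m-a)\le m^2/4\le(m-\Delta)r$. The claim follows.

\emph{The files.} Give each class its own cyclic order, and let $O_k$ consist of the $n-1$ elements that follow $k$ in $V(k)$. Let $E_k=k+[n+1,m+1]\subset\Z_K$. This set has $e$ elements and is disjoint from $V(k)\subseteq k+[-n,n]$. Put $\M_k=O_k\cup E_k$. Each file lies in $n-1$ of the sets $O_k$ and in $e$ of the sets $E_k$, so the scheme is balanced. We claim that
\begin{equation}\label{eq:common}
\Bigl|\bigcap_{k\in P}\M_k\Bigr|\le m\cdot\frac{K-p}{K-1}\qquad\text{for every nonempty }P.
\end{equation}
If $P$ lies in one class, then Lemma~\ref{lem:interval} bounds the left side by $(n-p)_++(e+1-p)_+\le(m+1-p)_+$, which suffices. If $P$ contains nodes $k$ and $k'$ of different classes, then the intersection lies in $E_k\cup E_{k'}$. It has at most $2m/3$ elements by \eqref{eq:e}, and it is empty if $p>m$. For $p\le m$ we have $\frac{K-p}{K-1}\ge\frac23$. This proves \eqref{eq:common}.

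\emph{The packets.} The first list consists of all $v_{x,y}$ with $V(x)\ne V(y)$, where $v_{x,y}$ is lacked by the nodes that miss $y$. It has at most $K-n$ packets for each $y$. By \eqref{eq:common}, its weight is at most $m(K-n)=rm+m(e-1)$.

For the second list, fix distinct nonzero $\theta_y\in\F_{2^T}$ for $y\in\Z_K$ and take
\[
\sum_{y\in V(x)}\theta_y^{\,j}\,v_{x,y}\qquad(x\in\Z_K,\ j\in[0,e-1]).
\]
Every node that misses a file of $V(x)$ lies in $x+[-n-m-1,n]$. We declare these nodes to lack the $e$ packets of $x$. The interval has size $2n+m+2\le3m$. By Lemma~\ref{lem:interval}, applied for each $j$, the second list has weight at most $3me$.

A node $k$ that is assigned function $x$ lies outside $V(x)$. The files of $V(x)$ that it misses are in $E_k$, so there are at most $e$ of them. It recovers their IVs for $x$ from the second list by solving a Vandermonde system. Its other requested IVs are in the first list. By \eqref{eq:e}, the overhead is at most $4me\le12m+6m^3/K$. \qed

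\section*{Appendix B}
\centerline{Proof of Theorem~\ref{thm:main}: Lower Bounds}
\medskip

Fix a balanced scheme with $N=Q=K$ and overhead $h$. Put $R_k=\ell_k/T$ and $R=\sum_kR_k$, so that
\begin{equation}\label{eq:h}
h=\frac{K-1}{K}R-rm.
\end{equation}
We use the following form of the acyclic bound of \cite{baryossef}.

\begin{lem}\label{lem:chain}
For any nodes $k_0,\ldots,k_j$,
\[
\sum_{k:\,\M_k\ne\M_{k_0}}R_k\ \ge\ rm+\sum_{i=1}^{j}\bigl|(\G_{k_0}\cap\cdots\cap\G_{k_{i-1}})\setminus\G_{k_i}\bigr|\cdot\bigl|\M_{k_0}\cap\cdots\cap\M_{k_i}\bigr|.
\]
\end{lem}

\begin{proof}
Let $S_0$ be the set of the $rm$ IVs requested by $k_0$. For $i\ge1$, let $S_i$ be the set of the $v_{x,y}$ with $x\in(\G_{k_0}\cap\cdots\cap\G_{k_{i-1}})\setminus\G_{k_i}$ and $y\in\M_{k_0}\cap\cdots\cap\M_{k_i}$. These sets are pairwise disjoint. Fix the values of all IVs outside their union $S$.

Node $k_i$ requests all of $S_i$ and computes no IV of $S_i\cup\cdots\cup S_j$ locally. Hence the messages and the values on $S_0,\ldots,S_{i-1}$ determine the values on $S_i$. By induction, the messages determine the values on $S$. A node $k$ with $\M_k=\M_{k_0}$ computes no IV of $S$, so its message is constant. The remaining messages must together distinguish $2^{|S|T}$ possibilities.
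\end{proof}

For nodes $k$ and $k'$, define
\[
a(k,k')=|\M_k\cap\M_{k'}|,\qquad b(k,k')=|\G_k\setminus\G_{k'}|.
\]
Since $b$ is half the size of a symmetric difference, it is symmetric and satisfies the triangle inequality. Lemma~\ref{lem:chain} with $j=1$ gives
\begin{equation}\label{eq:two}
R-R_k\ge rm+a(k,k')\,b(k,k').
\end{equation}
Double counting in the two designs gives, for every $k$,
\begin{equation}\label{eq:count}
\sum_{k'}a(k,k')=m^2=\sum_{k'}\bigl(m-b(k,k')\bigr),
\end{equation}
where $k'$ runs over all nodes, including $k$.

\subsection*{The bound for the cyclic design}
Apply Lemma~\ref{lem:chain} with $k_i=k+i$ for $i\in[0,m-1]$. The $i$th term of the sum is $1\cdot(m-i)$, so $R-R_k\ge rm+\binom m2$. Summing over $k$ and using \eqref{eq:h}, we get $h\ge\binom m2$.

\subsection*{The bound $h\ge m-1$}
A \emph{cluster} is a set of $m$ nodes that all miss the same files. Each file is missing at exactly $m$ nodes, so distinct clusters are disjoint. We first show that if $k$ is in no cluster, then $a(k,k')b(k,k')\ge m-1$ for some $k'$.

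Suppose instead that $ab\le m-2$ for every $k'$, where we drop the arguments. If $a$ and $b$ are both positive, then $a+b\le ab+1\le m-1$. Otherwise $a+b\le m$. By \eqref{eq:count}, the average of $a+b$ over $k'$ is $m$. It follows that $(a,b)\in\{(m,0),(0,m)\}$ for every $k'$. By \eqref{eq:count} again, exactly $m$ nodes have $a=m$. They form a cluster containing $k$, which is a contradiction.

Partition the nodes into the clusters and the remaining singletons. The number $c$ of parts is at least $2$, because $K>m$. Put
\[
\rho=\frac{rm+m-1}{K-1}\ge1,\qquad \xi=K\rho-R.
\]
For a remaining singleton $\{k\}$, inequality \eqref{eq:two} gives $R_k\le R-(K-1)\rho=\rho-\xi$. For a cluster $P$, Lemma~\ref{lem:chain} with $j=0$ gives
\[
\sum_{k\in P}R_k\le R-rm=\rho+m-1-\xi\le m\rho-\xi.
\]
Summing over all parts, we obtain $K\rho-\xi\le K\rho-c\xi$. Hence $\xi\le0$, and \eqref{eq:h} yields $h\ge m-1$. This completes the proofs of (a) and (b).

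\subsection*{The lower bound in (d)}
The bound is $0$ for $m=1$, so let $m\ge2$ and hence $K\ge4$. Put $\eta=\max_{k,k'}a(k,k')b(k,k')$. By \eqref{eq:two}, $R\ge rm+\eta$, and so \eqref{eq:h} gives $h\ge\frac34\eta-m$. We also know that $h\ge m-1\ge m/2$. Thus $3h\ge h+m\ge\frac34\eta$, that is, $h\ge\eta/4$. It suffices to prove
\begin{equation}\label{eq:eta}
\eta\ge\frac{\|K/m\|}{128}\cdot\frac{m^3}{K}.
\end{equation}
As $\|K/m\|\le\frac12$, we may assume that $\eta\le m^3/(256K)$. We will show that a small $\eta$ forces most pairs of sets $\G_k$ to be nearly equal or nearly disjoint, which in turn forces $K/m$ to be close to an integer.

\textbf{Step 1.} Put $\delta=2\eta/m$ and $C_k=\{k':b(k,k')\le\delta\}$. We show that $|C_k|>3m/4$ for every $k$.

The nodes $k'$ with $b(k,k')>m/20$ contribute at most $20K\eta/m\le\frac5{64}m^2$ to the first sum in \eqref{eq:count}. By the second sum, there are at most $20m/19$ other nodes. A node outside $C_k$ has $a(k,k')\le m/2$, and a node in $C_k$ has $a(k,k')\le m$. Therefore
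\[
m^2\le\frac5{64}m^2+\frac{20m}{19}\cdot\frac m2+|C_k|\cdot\frac m2,
\]
which gives $|C_k|\ge2\bigl(1-\frac5{64}-\frac{10}{19}\bigr)m>\frac34m$.

\textbf{Step 2.} We bound
\[
\Sigma=\sum_{k,k'}\bigl(m-b(k,k')\bigr)\,b(k,k')=\sum_{(x,k,k'):\ x\in\G_k\cap\G_{k'}}b(k,k').
\]
Call a pair $(k,x)$ with $x\in\G_k$ \emph{bad} if more than $|C_k|/3$ nodes $k'\in C_k$ have $x\notin\G_{k'}$, and \emph{good} otherwise. Since $\sum_{k'\in C_k}b(k,k')\le\delta|C_k|$, each $k$ is in at most $3\delta$ bad pairs.

Let $(k,x)$ and $(k',x)$ both be good. By Step 1, each of $C_k$ and $C_{k'}$ contains more than half of the $m$ nodes that are not assigned $x$. So $C_k$ and $C_{k'}$ intersect, and $b(k,k')\le2\delta$. There are $Km^2$ triples $(x,k,k')$ in the sum, so those with two good pairs contribute at most $2\delta Km^2$. At most $2\cdot3\delta K\cdot m$ triples involve a bad pair, and each contributes at most $m$. Hence
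\[
\Sigma\le8\delta Km^2=16\eta Km.
\]

\textbf{Step 3.} Let $\Pi$ be the $K\times K$ matrix with entries $|\G_k\cap\G_{k'}|/m^2=(m-b(k,k'))/m^2$. It is a Gram matrix, and it is stochastic by \eqref{eq:count}. Its eigenvalues $\lambda_1,\ldots,\lambda_K$ thus lie in $[0,1]$, and their sum is $\operatorname{tr}\Pi=K/m$. Using \eqref{eq:count} once more,
\[
\sum_i\lambda_i(1-\lambda_i)=\operatorname{tr}\Pi-\operatorname{tr}\Pi^2=\sum_{k,k'}\frac{m(m-b)-(m-b)^2}{m^4}=\frac{\Sigma}{m^4}.
\]
Rounding each eigenvalue to the nearer of $0$ and $1$, we conclude that
\[
\|K/m\|\le\sum_i\min\{\lambda_i,1-\lambda_i\}\le\frac{2\Sigma}{m^4}\le\frac{32\eta K}{m^3}.
\]
This implies \eqref{eq:eta} and finishes the proof of Theorem~\ref{thm:main}. \qed

\section*{Appendix C}
\centerline{Proof of Lemma~\ref{lem:config}}
\medskip

We start from a standard configuration in the affine plane and enlarge it. The enlargement is a variant of the extension construction described in \cite[Sec.~2]{davydov}, which goes back to Martinetti.

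In $\F_q^2$, let $\langle j,b\rangle$ be the line $\{(i,ij+b):i\in\F_q\}$. Write $K=tq+c$ with $m\le t\le q-1$ and $0\le c\le q$. Choose distinct nonzero $z_\alpha\in\F_q$ for $\alpha\in\Z_t$, and a set $A\subseteq\F_q$ of size $c$.

Take the $tq$ points $(z_\alpha,a)$ and the $tq$ lines $\langle z_\beta^{-1},b\rangle$, where $\alpha,\beta\in\Z_t$ and $a,b\in\F_q$. For fixed $\alpha$ and $\beta$, incidence is a perfect matching between $q$ points and $q$ lines. Keep this matching only if $\beta-\alpha\in[0,m-1]$ in $\Z_t$. Every point and every line now has $m$ incidences.

For each $a\in A$, add the point $(0,a)$ and the line $\langle0,a+1\rangle$. For each $a\in A$ and each $\alpha\in[0,m-1]$, delete the incidence of $(z_\alpha,a+1)$ with $\langle z_\alpha^{-1},a\rangle$, and insert the incidences
\[
(z_\alpha,a+1)\in\langle0,a+1\rangle,\qquad(0,a)\in\langle z_\alpha^{-1},a\rangle.
\]
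There are now $K$ points and $K$ lines, each with $m$ incidences. All of these incidences hold in the affine plane, so two lines share at most one point. The deficiency is positive because $K\ge m(m+1)$.

It remains to find $q$. If $K\ge4m^2$, take a power of $2$ with $\sqrt K\le q\le2\sqrt K\le K/m$. If $K\ge(1+\varepsilon)m^2$ and $K$ is large in terms of $\varepsilon$, the prime number theorem gives a prime with $\sqrt K\le q\le\sqrt{(1+\varepsilon)K}\le K/m$. In both cases $q>m$ and $mq\le K\le q^2$. \qed

\end{document}
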